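# A Robust Gauss–Markov Theorem: Minimax Efficiency of Equivariant Regression Estimators That Resist Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators are called efficient when they nearly match least squares at the normal distribution, yet least squares is trusted because it works for all errors with mean zero and finite variance. We determine how much of that guarantee an equivariant estimator can keep if it must stay bounded when $m$ of $n$ observations are replaced. Efficiency is the ratio of mean squared errors of the fitted values, minimized over a class of error distributions at the given sample size. Suppose there are $k$ coefficients including an intercept, the predictors are normal, and $k/n\to0$. The best attainable efficiency is then asymptotic to $\min\{1,k(n-m)/(nm)\}$ for i.i.d. errors, if $k\log n=o(n)$ and $k+m\to\infty$. It is asymptotic to $\min\{1,2k/(\pi m)\}$ for independent heteroscedastic errors, if $\log n=o(k)$ and $m=o(n)$. For independent symmetric errors it falls from one to zero when $m$ is about $\{(n/2)\log(n/k)\}^{1/2}$ short of its largest possible value. These results follow from bounds for fixed designs, and one two-stage estimator attains all three. For symmetric errors we also show that any estimator can be given the resistance of any equivariant one, less $O(\sqrt{nk})$ observations, without increasing its error except with a prescribed small probability.

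Key Words: Breakdown point; Concentration of measure; Exact fit; Finite-sample efficiency; Heteroscedasticity; Least trimmed squares; Minimax estimation; Robust regression.

## 1 Introduction

Two theorems justify ordinary least squares (OLS). Under normal errors it is the best equivariant estimator. Under the Gauss–Markov conditions it is best linear unbiased, with a risk that depends on the errors only through their variances. The second justification is the one available to a user who does not know the error distribution. Since one bad observation can ruin the OLS fit, robust alternatives are asked to add resistance while giving up little accuracy. Bondell and Stefanski (2013) stress that both properties are wanted at the sample size in hand, and they propose the heteroscedastic model for further study. We combine their finite-sample standard with the generality of the Gauss–Markov theorem. *If an estimator must resist $m$ outliers, what efficiency relative to OLS can be guaranteed for every error distribution?*

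At the normal distribution much is known. Yohai (1987) combined breakdown point 1/2 with high asymptotic efficiency, and He and Wang (1996) and Gervini and Yohai (2002) reached full asymptotic efficiency. The exponential tilting estimator of Bondell and Stefanski (2013) and the distance-constrained estimator of Maronna and Yohai (2015) are also highly efficient in small simulated samples. Oldford (1983) had already observed that an estimator can have high breakdown and still be essentially least squares. Dalalyan and Minasyan (2022) combine efficiency with nearly optimal contamination error for a Gaussian mean.

Guarantees over whole classes of distributions go back to Hodges and Lehmann (1956), Chernoff and Savage (1958) and Bickel (1965). They concern particular procedures and let $n\to\infty$ with the distribution fixed. Finite-sample bounds for trimmed means hold up to unspecified or large constants (Lugosi and Mendelson, 2021), although Lee and Valiant (2022) obtain the sharp leading constant for a mean in very high dimension. On the negative side, Stefanski (1991) showed that equivariance and high breakdown force an exact-fit property that can harm finite-sample performance. Skewed errors are known to bias robust fits (Carroll and Welsh, 1988). To our knowledge the best guarantee over all resistant estimators has not been determined.

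We determine it asymptotically for three classes of errors. For $k$ coefficients, normal predictors and $k/n\to0$, the answers are as follows, where $t_n=\{(n/2)\log(n/k)\}^{1/2}$ and $\zeta\in(0,1)$ is fixed.

| Errors | Best guaranteed efficiency | Further conditions |
|---|---|---|
| i.i.d., mean zero | $\min\{1,\ k(n-m)/(nm)\}$ | $k\log n=o(n)$, $k+m\to\infty$ |
| independent, mean zero | $\min\{1,\ 2k/(\pi m)\}$ | $\log n=o(k)$, $m=o(n)$ |
| independent, symmetric | $1$ | $m\le (n-k)/2-(1+\zeta)t_n$ |
| independent, symmetric | $0$ | $m\ge (n-k)/2-(1-\zeta)t_n$ |

Thus with i.i.d. errors one can resist as many outliers as there are coefficients at no asymptotic cost, and no more. Heteroscedasticity lowers this allowance to $2k/\pi$. Symmetry raises it almost to the maximum, but the last $t_n$ outliers cost all of the guarantee.

The upper bounds come from the exact-fit property, applied to two-point distributions of the kind used in lower bounds for mean estimation. Most of our work goes into showing that exact fit is the only obstruction.

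Section 2 states the problem and defines the estimator, whose resistance is established in Section 3. Section 4 bounds the efficiency of all resistant estimators, and Section 5 shows that the bounds are attained. Section 6 treats worst-case error in place of breakdown. Section 7 concludes, and proofs are in the Appendix.

## 2 Formulation of the Problem

We consider the model $y=X\beta+e$. The $n\times k$ matrix $X$ is fixed, with rows $x_i^T$ and first column $\mathbf 1$. It is in general position, meaning that any $k$ rows are linearly independent. Let $H$ be the hat matrix and $h_i\ge1/n$ its diagonal entries, with extremes $h_{\min}$ and $h_{\max}$. Errors of estimation are measured by $|b|=\|Xb\|$. For independent errors with mean zero and variances $\sigma_i^2$, the risk of OLS is
$$V=E|\widehat\beta_{\rm OLS}-\beta|^2=\sum_i h_i\sigma_i^2 .$$

### 2.1 Guaranteed Efficiency

An estimator $T$ is *equivariant* if $T(X,cy+Xb)=cT(X,y)+b$ for all $b$ and all $c\ne0$. It *resists $m$ outliers* if, for every $y$, it stays bounded while any $m$ of the pairs $(x_i,y_i)$ are replaced arbitrarily. No equivariant estimator resists more than $m_0=\lfloor (n-k)/2\rfloor$ outliers (Rousseeuw and Leroy, 1987), and we assume throughout that $1\le m\le m_0$.

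For a class $\mathcal P$ of error distributions define
$$\mathrm{eff}_{\mathcal P}(T)=\inf_{\mathcal P}\frac{E|\widehat\beta_{\rm OLS}-\beta|^2}{E|T-\beta|^2},\qquad \mathrm{EFF}_{\mathcal P}(m)=\sup_T\ \mathrm{eff}_{\mathcal P}(T). \tag{1}$$
The infimum is over members of $\mathcal P$ with $0<V<\infty$. The supremum is over equivariant estimators that resist $m$ outliers. We use three classes.

(IID) The errors are independent and identically distributed with mean zero.

(IND) The errors are independent with mean zero.

(SYM) The errors are independent and each is symmetric about zero.

For a vector $v$ and index set $S$, let $v_S$ be $v$ with the coordinates outside $S$ set to zero. Two summaries of the design recur:
$$\kappa_j=\max_{|b|=1,\ \#S\le j}\|(Xb)_S\|^2,\qquad k_*=\min_{|b|=1}\Big(\sum_i h_i^{1/2}\,|x_i^Tb|\Big)^2. \tag{2}$$
General position gives $\kappa_j<1$ for $j\le n-k$. The effective dimension $k_*$ lies between $1$ and $k$.

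### 2.2 A Two-Stage Estimator

For a set $G$ of $n-m$ observations, let $b_G$ be the least squares fit to $G$. Let $Q$ be the smallest residual sum of squares among these fits, and call $G$ *optimal* if it attains $Q$. The first stage is least trimmed squares (Rousseeuw, 1984). We define $\widehat\beta_{\rm LTS}$ as the average of $b_G$ over the optimal sets.

The second stage moves toward OLS. For a constant $L>0$, put $D=|\widehat\beta_{\rm OLS}-\widehat\beta_{\rm LTS}|$ and
$$\widehat\beta=\widehat\beta_{\rm LTS}+\min\{1,\ L\sqrt Q/D\}\,(\widehat\beta_{\rm OLS}-\widehat\beta_{\rm LTS}), \tag{3}$$
with $\widehat\beta=\widehat\beta_{\rm OLS}$ if $D=0$. This is the point nearest to OLS in the ball of radius $L\sqrt Q$ about $\widehat\beta_{\rm LTS}$. On contaminated data, everything in (3) except $L$ is computed from the data at hand, including the norm.

The form (3) is not new. It is a version of the distance-constrained estimator of Maronna and Yohai (2015). What we add is its optimality in the sense of (1).

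## 3 Breakdown and Boundedness

Let $\|e\|_{(j)}$ be the Euclidean norm of the $j$ errors that are largest in absolute value.

**THEOREM 1 (RESISTANCE)** *For every $L$, the estimator $\widehat\beta$ is equivariant and resists $m$ outliers. Its value $\widehat\beta^{\,*}$ after any $m$ replacements satisfies*
$$|\widehat\beta^{\,*}-\beta|\le\frac{2\|He\|+3\|e\|_{(2m)}+L\|e\|}{1-\kappa_{2m}}, \tag{4}$$
*where the norm and all quantities on the right refer to the original data.*

## 4 Limits on Efficiency

Put $M=nm/(n-m)$. For $m\ge2$ put $c_m=(1+m^{-1/3})/(1-m^{-1/3})^2$, which tends to one as $m\to\infty$.

**THEOREM 2 (UPPER BOUNDS)** *For each of the three classes $\mathrm{EFF}_{\mathcal P}(m)\le1$, and*
$$\mathrm{EFF}_{\rm SYM}(m)\le\frac{h_{\max}}{2\Pr\{\mathrm{Bin}(n-k+1,1/2)\le m\}}.$$
*If $m\ge2$, then also*
$$\mathrm{EFF}_{\rm IID}(m)\le c_m\frac kM,\qquad \mathrm{EFF}_{\rm IND}(m)\le c_m\frac{k_*}{m}.$$
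*The bounds remain true if resistance is required only against outlying responses, and if the errors are required to have smooth positive densities.*

In particular, let $k=o(n)$ and consider any equivariant estimator with maximal breakdown point, such as the exponential tilting estimator. Its guaranteed efficiency is at most $\{1+o(1)\}k/n$ under (IID) and at most $2h_{\max}$ under (SYM). This does not conflict with the theory of Bondell and Stefanski (2013), which assumes symmetric unimodal errors. The least favorable distributions here are close to two-point laws. Under (IID) they act on the intercept, while under the other two classes they can act on the slopes.

## 5 Attaining the Limits

### 5.1 Identically Distributed Errors

Let $\nu=\sum_i|h_i-k/n|$ measure the imbalance of the leverages. We assume the following.

(ID1) $(k+1)\log n\le n/36$.

(ID2) The number $\omega>0$ is such that, whenever $v=Xb$ has $\sum_i(v_i-\bar v)^2=n$, no closed interval of length $\omega$ contains more than $n/25$ of the $v_i$.

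Under (ID1), general position and compactness show that such an $\omega$ exists. When $k=1$ we take $\omega=\infty$.

**THEOREM 3 (I.I.D. ERRORS)** *Assume (ID1)–(ID2). Put $N=\max(k,M)$ and suppose that*
$$\delta=\frac{(1+5/\omega)\sqrt{\kappa_m}}{(1-\kappa_m)L}\le\frac1{10}.$$
*Then*
$$\mathrm{eff}_{\rm IID}(\widehat\beta)\ \ge\ \min\Big(1,\frac kM\Big)\left\{1+\frac2{\sqrt N}+\frac{\nu}{4N}+\frac{17\delta+\sqrt n\exp(-n/8)}{1-\kappa_m}\right\}^{-2}. \tag{5}$$

Discarding $m$ large errors creates bias, but it also removes their contribution to the variance of all $k$ coefficients. This is why the risk is governed by $\max(k,M)$ and not by $k+M$.

### 5.2 Heteroscedastic Errors

Let $\mu=\max_{i\ne j}|H_{ij}|/(h_ih_j)^{1/2}$. Consider a sequence of problems with the following properties.

(HE1) $\kappa_{n/2}$ is bounded away from one.

(HE2) $k_*+m\to\infty$ and $mh_{\max}/k_*\to0$.

(HE3) $\mu/\max(1,m/k_*)\to0$.

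Since $\mu\le1$, (HE3) is automatic when $m/k_*\to\infty$.

**THEOREM 4 (INDEPENDENT ERRORS)** *Assume (HE1)–(HE3) and $L(k_*/k)^{1/2}\to\infty$. Then*
$$\mathrm{eff}_{\rm IND}(\widehat\beta)\sim\mathrm{EFF}_{\rm IND}(m)\sim\min(1,k_*/m),$$
*where $\sim$ means that the ratio tends to one.*

### 5.3 Symmetric Errors

Under symmetry the comparison with OLS holds sample by sample, and no moments are needed for it.

**THEOREM 5 (SYMMETRIC ERRORS)** *Let $g$ be an integer with $0\le g\le n-k-2m$. Suppose $L\ge2\{k/(1-\kappa_{2m+g})\}^{1/2}$, and put $\alpha=11\exp\{-g^2/(2n)\}$. Then for all independent symmetric errors*
$$\Pr\big(|\widehat\beta-\beta|\le|\widehat\beta_{\rm OLS}-\beta|\big)\ge1-\alpha .$$
*Moreover,*
$$\mathrm{eff}_{\rm SYM}(\widehat\beta)\ge\left\{1+\frac{\alpha}{(1-\kappa_m)h_{\min}}\right\}^{-1}.$$

The bound $\alpha$ has no factor that grows with $k$. This allows it to match Theorem 2 whenever $k=o(n)$.

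### 5.4 Efficiency at Normal Designs

We now take $x_i^T=(1,z_i^T)$, with the $z_i$ drawn independently from a nonsingular normal distribution. Efficiencies are computed given $X$, and limits are in probability over $X$.

**THEOREM 6 (ROBUST GAUSS–MARKOV)** *Let $n\to\infty$ and $k/n\to0$ with normal predictors.*

*(a) If $k\log n=o(n)$ and $k+m\to\infty$, then $\mathrm{EFF}_{\rm IID}(m)\sim\min\{1,k(n-m)/(nm)\}$.*

*(b) If $\log n=o(k)$ and $m=o(n)$, then $\mathrm{EFF}_{\rm IND}(m)\sim\min\{1,2k/(\pi m)\}$.*

*(c) Fix $\zeta\in(0,1)$ and let $t_n=\{(n/2)\log(n/k)\}^{1/2}$. Then $\mathrm{EFF}_{\rm SYM}(m)\to1$ if $m\le(n-k)/2-(1+\zeta)t_n$, and $\mathrm{EFF}_{\rm SYM}(m)\to0$ if $m\ge(n-k)/2-(1-\zeta)t_n$.*

*For $L$ large enough, depending on $X$ and $m$, the estimator (3) attains these values simultaneously.*

Part (a) needs only $L/\sqrt{\kappa_m}\to\infty$, and part (b) only $L\to\infty$. In (a) the protection is therefore more than mere boundedness. Suppose that $m/n$ stays away from $1/2$ and the errors are normal with variance $\sigma^2$. With $\delta$ as in Theorem 3, the bound (4) on the error after $m$ arbitrary replacements is then
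$$O_p\big[\delta^{-1}\sigma\{k+m\log(n/m)\}^{1/2}\big],$$
while the error of OLS on clean data is of order $\sigma\sqrt k$. Near the threshold in (c), by contrast, our choice of $L$ can be very large.

## 6 Retaining the Worst-Case Error of a Robust Fit

Under symmetric errors, a somewhat larger allowance of observations preserves the whole worst-case error curve of a robust fit. OLS can also be replaced by any other target.

Let $R$ be any equivariant estimator, chosen for its robustness. Let $T$ be any estimator at all, chosen for its accuracy. Let $K_g$ be the closed convex hull of the values that $R$ takes when at most $g$ responses are changed. Define $T^\circ$ as the point of $K_g$ nearest to $T$ in the norm $|\cdot|$.

**THEOREM 7 (ROBUSTNESS WITHOUT LOSS)** *Let $0<\alpha<1$ and $g\ge[2n\{k+\log(2/\alpha)\}]^{1/2}$.*

*(a) Suppose the errors are independent and symmetric. Given their absolute values, with probability at least $1-\alpha$,*
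$$|T^\circ-\beta|^2\le|T-\beta|^2-|T^\circ-T|^2 .$$

*(b) Fix any data set, any norm on $\mathbb R^k$, and any $j\le m_0-g$. The largest error of $T^\circ$ under $j$ replacements is at most the largest error of $R$ under $j+g$ replacements.*

If $k=o(n)$, one can let $\alpha\to0$ with $g=o(n)$. The contamination fraction in (b) then shifts by a vanishing amount.

Sets like $K_g$ are used in the study of privacy (Asi and Duchi, 2020), and sign symmetry has been used to build confidence regions around OLS (Csáji, Campi and Weyer, 2015). The content of (a) is that $K_g$ is a confidence region for every equivariant $R$.

## 7 Conclusion

The efficiency cost of robustness depends sharply on what is assumed about the errors. At normal designs with $k=o(n)$ and errors that may be skewed, resistance is free only up to a number of outliers comparable to $k$. Beyond that, the guaranteed efficiency decays like $k/m$. With symmetric errors, even arbitrarily heteroscedastic ones, resistance is free until just below the maximal breakdown point.

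Our finite-sample constants are crude, and the first stage requires the exact least trimmed squares fit. We make no claim about fast computation or about the choice of $L$ in small samples. We have not found the exact value of (1) for bounded $k$ and $m$, or the constant under (IND) when $m$ is proportional to $n$. The same problem for unimodal errors, and for a loss that treats each coefficient separately, also remains to be studied.

## 8 Appendix

### 8.1 Preliminaries

We reparametrize so that $X^TX=I$ and hence $|b|=\|b\|$. For equivariant estimators we take $\beta=0$, so that $y=e$. Let $\iota$ satisfy $X\iota=\mathbf 1$, and put $H_0=H-\mathbf 1\mathbf 1^T/n$. By (2), if $\#S\le j$ then
$$\|(Xb)_{S^c}\|^2\ge(1-\kappa_j)|b|^2,\qquad\|Hv_S\|^2\le\kappa_j\|v_S\|^2. \tag{6}$$
Also $\kappa_{2m}\le2\kappa_m$, and taking $b$ proportional to $\iota$ gives $\kappa_m\ge m/n$.

Suppose $y$ and $y'$ differ in at most $g$ coordinates, with $\kappa_{2m+g}<1$. Let $b_G$ and $b'_{G'}$ be fits to optimal sets for $y$ and $y'$. All but $2m+g$ indices lie in $G\cap G'$ and have $y_i=y_i'$. The triangle inequality on those indices and (6) give
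$$|b_G-b'_{G'}|\le(\sqrt Q+\sqrt{Q'})/(1-\kappa_{2m+g})^{1/2}. \tag{7}$$
By averaging, the same bound holds for the two values of $\widehat\beta_{\rm LTS}$.

We use one concentration inequality (McDiarmid, 1989; Marton, 1996). Under a product measure on $n$ coordinates, if every point of $\mathcal A$ differs from every point of $\mathcal A'$ in at least $d$ coordinates, then
$$d\le\Big\{\frac n2\log\frac1{\Pr(\mathcal A)}\Big\}^{1/2}+\Big\{\frac n2\log\frac1{\Pr(\mathcal A')}\Big\}^{1/2}. \tag{8}$$

Finally, (3) shows that $|\widehat\beta|\le\max(|\widehat\beta_{\rm OLS}|,|\widehat\beta_{\rm LTS}|)$, and that $\widehat\beta=\widehat\beta_{\rm OLS}$ unless $L\sqrt Q<D$.

### 8.2 Resistance: Proof of Theorem 1

Equivariance is immediate from (3). Let $C$ be a set of $n-m$ unaltered observations, and mark contaminated quantities with a star. Every set of size $n-m$ contains at least $n-2m\ge k$ members of $C$, so all the fits are unique.

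For an optimal $G$, put $I=G\cap C$ and $b=b_G^*$. Then $\|(e-Xb)_I\|^2\le Q^*\le\|e_C\|^2$. Write $\lambda=1-\kappa_{2m}$ and $t=\|e\|_{(2m)}$. Expanding the square gives
$$\lambda|b|^2\le\|(Xb)_I\|^2\le2e_I^TXb+\|e_{C\setminus I}\|^2\le2(\|He\|+t)|b|+t^2 .$$
Hence $|b|\le(2\|He\|+3t)/\lambda$, and the same holds for $\widehat\beta^{\,*}_{\rm LTS}$.

Restricting the contaminated norm to the rows in $C$ gives $\lambda|\widehat\beta^{\,*}-\widehat\beta^{\,*}_{\rm LTS}|^2\le L^2Q^*\le L^2\|e\|^2$. Together these bounds prove (4). ●

### 8.3 Upper Bounds: Proof of Theorem 2

Equivariance gives $T=\widehat\beta_{\rm OLS}+T\{X,(I-H)y\}$. Under i.i.d. normal errors the two terms are independent and the first has mean zero. So the efficiency is at most one.

Let $T$ resist $m$ outlying responses, and let $u$ have at most $m$ nonzero coordinates. For every $z$, as $\eta\to0$,
$$T(X,Xb+u+\eta z)=b+\eta\,T(X,z+u/\eta)\to b. \tag{9}$$
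Taking $z=0$ gives the exact-fit property $T(X,Xb+u)=b$. We now construct discrete errors in each class. Adding $\eta$ times a standard normal vector keeps them in that class, so (9) and Fatou's lemma extend the bounds to smooth densities.

*Symmetric errors.* Choose $b$ with $|b|=1$ and orthogonal to $k-1$ rows. Exactly $n-k+1$ of the $x_i^Tb$ are then nonzero. Let $e_i=s_ix_i^Tb$ with independent random signs $s_i$, so that $V\le h_{\max}$. If at most $m$ of the relevant signs are negative then $T=b$, and if at most $m$ are positive then $T=-b$. These events are disjoint, and the bound follows.

For the other two classes put $m'=m-m^{2/3}$. If $B_i$ are independent Bernoulli($p_i$) variables with $\sum p_i\le m'$, Chebyshev's inequality gives
$$\Pr\Big(\sum B_i\le m\Big)\ge1-m^{-1/3}.$$

*Identically distributed errors.* Take $e_i=B_i-p$ with $p=m'/n$. Then $V=kp(1-p)$, and $|T|^2=np^2$ whenever $\sum B_i\le m$. The efficiency is at most
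$$\frac{k(n-m')}{nm'(1-m^{-1/3})}\le c_m\frac kM,$$
where we used $n-m\ge m$.

*Independent errors.* Let $b$ attain $k_*$. Put
$$v=Xb,\qquad w_i=h_i^{1/2}|v_i|,\qquad t=\sqrt{k_*}/m',\qquad p_i=w_i/(w_i+t).$$
Then $\sum p_i\le m'$. Take $e_i=v_i(1-B_i/p_i)$, with $e_i=0$ if $v_i=0$. These errors have mean zero and $h_i\sigma_i^2=tw_i$, so $V=k_*/m'$. Since $T=b$ whenever $\sum B_i\le m$, the efficiency is at most $c_mk_*/m$. ●

### 8.4 Identically Distributed Errors: Proof of Theorem 3

We first show that exchangeable errors almost never lie close to a sloping hyperplane.

**LEMMA 1** *Assume (ID1)–(ID2), and let $e$ be a uniformly random arrangement of fixed numbers $a_1,\dots,a_n$. Outside an event $\mathcal B$ of probability at most $\exp(-n/4)$,*
$$\|H_0Xb\|\le(5/\omega)\|(e-Xb)_G\|$$
*for every $b$ and every $G$ with $\#G\ge n/2$.*

Proof. Suppose the inequality fails for $(b,G)$, and put $t=\omega\|H_0Xb\|/(2\sqrt n)$. Fewer than $4n/25$ indices in $G$ have $|e_i-x_i^Tb|>t$. So at least $r=\lceil n/3\rceil$ indices have $|e_i-x_i^Tb|\le t$. The arrangement therefore contains a matching of size $r$ from the relation
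$$\mathcal R=\{(i,j):|a_j-x_i^Tb|\le t\}.$$

By (ID2), each $j$ occurs in $\mathcal R$ at most $d=n/25$ times. For a fixed relation with this property, the probability of such a matching is at most
$$\binom nr d^r\,\frac{(n-r)!}{n!}=\frac{d^r}{r!}\le\Big(\frac{3d}r\Big)^r\le\Big(\frac9{25}\Big)^r\le\exp(-n/3).$$

A relation is determined by the truth values of $2n^2$ affine inequalities in the $k+1$ variables $(b,t)$. By Sauer's lemma and (ID1), there are at most $(2n^2+1)^{k+1}\le\exp(n/12)$ relations. A union bound finishes the proof. ●

Write $\kappa=\kappa_m$, $A=1+5/\omega$ and $U=\sum(e_i-\bar e)^2$, and let $\sigma^2$ be the error variance. For $\#G=n-m$, let $\bar e_G$ be the mean error on $G$ and put $f^G=(e-\bar e_G\mathbf 1)_G$. Let $G_0$ minimize $\|f^G\|$, with ties broken at random. Let $a$ be the average of $\bar e_G$ over the optimal sets, and put $\Delta=|\widehat\beta_{\rm LTS}-a\iota|$.

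*Step 1: deterministic bounds.* We have
$$n(a-\bar e)^2\le\frac{MU}n,\qquad D\le\frac{\sqrt{\kappa U}}{1-\kappa},\qquad|b_G-\bar e_G\iota|\le\frac{\|Hf^G\|}{1-\kappa}. \tag{10}$$
The first holds because the sum of squares between $G$ and $G^c$ is $n(n-m)(\bar e_G-\bar e)^2/m$, which is at most $U$. For the other two, put $\Gamma=\sum_{G}x_ix_i^T$ and $\widehat e=(I-H)e$. The normal equations give
$$\Gamma(b_G-\widehat\beta_{\rm OLS})=-X^T\widehat e_{G^c},\qquad\Gamma(b_G-\bar e_G\iota)=X^Tf^G,$$
and we apply (6) with $\|\widehat e\|^2\le U$.

Next, $f=f^G-f^{G_0}$ satisfies
$$\|Hf\|\le\sqrt{6\kappa}\,\|f\|. \tag{11}$$
This is trivial if $m>n/4$, since then $\kappa>1/4$. Otherwise note that $f$ sums to zero and equals a constant $c$ on $G\cap G_0$, which has at least $n/2$ elements. So $f-c\mathbf 1$ has at most $2m$ nonzero coordinates, and its squared norm is $\|f\|^2+nc^2\le3\|f\|^2$. Since $\|Hf\|\le\|H(f-c\mathbf 1)\|$, (11) follows from (6).

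*Step 2: when the constraint binds.* Apply Lemma 1 given the order statistics of $e$. Let $\mathcal C$ be the event that $\mathcal B$ fails and $L\sqrt Q<D$. On $\mathcal C$, every optimal $G$ has
$$\|f^{G_0}\|\le\|f^G\|\le\sqrt Q+\|H_0Xb_G\|\le A\sqrt Q .$$
The definition of $\delta$ and (10) give $A\sqrt{\kappa Q}/(1-\kappa)\le\delta D$ and $A\sqrt Q\le\delta\sqrt U$.

Define $u=f^{G_0}$ if $\|f^{G_0}\|^2\le\delta^2U$, and $u=0$ otherwise. On $\mathcal C$ we have $u=f^{G_0}$, so (10) and (11) give
$$\Delta\le\|Hu\|/(1-\kappa)+5\delta D .$$
Also $D\le\Delta+Y$, where $Y^2=\|H_0e\|^2+MU/n$. As $\delta\le1/10$, it follows that on $\mathcal C$
$$\Delta\le2\|Hu\|/(1-\kappa)+10\delta Y.$$

The vector $u$ is exchangeable and sums to zero. Hence
$$E\|Hu\|^2=\frac{k-1}{n-1}E\|u\|^2\le\delta^2k\sigma^2 .$$
Since $EY^2\le2N\sigma^2$, we obtain
$$(E\Delta^21_{\mathcal C})^{1/2}\le17\delta\sigma\sqrt N/(1-\kappa). \tag{12}$$

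*Step 3: the risk.* In every case
$$|\widehat\beta|\le\sqrt n\,|\bar e|+\max\{\|H_0e\|,(MU/n)^{1/2}\}+\Delta1_{\mathcal C}+D1_{\mathcal B}. \tag{13}$$
The first term has second moment $\sigma^2$. Since $U$ is a function of the order statistics, (10) and Lemma 1 give
$$ED^21_{\mathcal B}\le n\sigma^2\exp(-n/4)/(1-\kappa)^2.$$

For the second term put
$$B=H_0-\frac{k-1}{n-1}\big(I-\mathbf 1\mathbf 1^T/n\big).$$
The square of that term is at most $NU/(n-1)+(e^TBe)_+$. The matrix $B$ has diagonal entries $h_i-k/n$, trace zero, and $\operatorname{tr}B^2\le k$. The diagonal part of $e^TBe$ thus has first absolute moment at most $\nu\sigma^2$, and the off-diagonal part has second moment at most $2k\sigma^4$. Because $Ee^TBe=0$,
$$E(e^TBe)_+\le\sigma^2(\nu+\sqrt{2k})/2.$$
The root mean square of the second term is therefore at most $\sigma\sqrt N\{1+\nu/(4N)+N^{-1/2}\}$.

Minkowski's inequality in (13), together with (12) and $V=k\sigma^2$, gives (5). ●

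### 8.5 Heteroscedastic Errors: Proof of Theorem 4

Put $\lambda=1-\kappa_{n/2}$. Since $h_{\max}\ge k_*/n$, (HE2) implies $m=o(n)$. We may therefore assume $m\le n/8$ and $n\ge144$. The errors can now lie close to a sloping hyperplane, but that hyperplane is essentially nonrandom.

**LEMMA 2** *For any independent errors there is a nonrandom $b_0$ with the following property. Outside an event $\mathcal B$ of probability at most $15\exp(-n/288)$, every optimal $G$ has $|b_G-b_0|\le28(Q/\lambda)^{1/2}$.*

Proof. Let $p=\exp(-n/288)$. We may assume $15p<1$. Choose $q$ with $\Pr(\sqrt Q<q)\le p\le\Pr(\sqrt Q\le q)$, and let $\mathcal A$ be the set of response vectors with $\sqrt Q\le q$. Call a vector *near* if it differs from some member of $\mathcal A$ in at most $n/12$ coordinates. By (8), $e$ is near with probability at least $1-p$.

Let $e'$ be an independent copy of $e$. Split the coordinates into 13 blocks of size at most $n/12$, and pass from $e$ to $e'$ one block at a time. Each of the 14 resulting vectors has the law of $e$. By Fubini's theorem, we can fix a value of $e'$ for which all 14 are near with probability at least $1-14p$.

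On that event choose a corresponding member of $\mathcal A$ for each vector, keeping the choice for $e'$ fixed. Let $b_0$ be a fit to an optimal set for this last choice. Consecutive choices differ in at most $n/4$ coordinates, so repeated use of (7) gives
$$|b_G-b_0|\le(\sqrt Q+27q)/\sqrt\lambda .$$
Finally, $q\le\sqrt Q$ except with probability at most $p$. ●

Put $v=Xb_0$ and
$$Z=\sum_i h_i^{1/2}\operatorname{sgn}(v_i)e_i,\qquad W=\sum_i h_ie_i^2,\qquad N=\max(1,m/k_*).$$
Then $EZ^2\le V$ and $EW=V$.

Suppose that $\mathcal B$ fails and $L\sqrt Q<D$, and let $G$ be optimal. With $\delta=29/(L\sqrt\lambda)$, Lemma 2 shows that both $|\widehat\beta_{\rm LTS}-b_0|$ and $\|(e-v)_G\|$ are at most $\delta D$. Splitting the sum below between $G$ and $G^c$, and using the Cauchy–Schwarz inequality,
$$\sqrt{k_*}\,|b_0|\le Z+\sum_ih_i^{1/2}\operatorname{sgn}(v_i)(v_i-e_i)\le|Z|+\sqrt k\,\delta D+\sqrt{mh_{\max}}\,|b_0|+\sqrt{mW}.$$
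Now $\delta(k/k_*)^{1/2}\to0$ and $mh_{\max}/k_*\to0$, while $D\le|\widehat\beta_{\rm LTS}|+\|He\|$. Therefore
$$|\widehat\beta_{\rm LTS}|\le\{1+o(1)\}(|Z|+\sqrt{mW})/\sqrt{k_*}+o(1)\|He\|,$$
where the $o(1)$ terms are nonrandom and do not depend on the error distribution. It follows that in every case
$$|\widehat\beta|\le\{1+o(1)\}\Big[\max\{\|He\|,(mW/k_*)^{1/2}\}+|Z|/\sqrt{k_*}\Big]+|\widehat\beta_{\rm LTS}|1_{\mathcal B}. \tag{14}$$

We bound the three terms in turn. By independence,
$$E(\|He\|^2-W)^2=2\sum_{i\ne j}H_{ij}^2\sigma_i^2\sigma_j^2\le2\mu^2V^2 .$$
So the maximum in (14) has second moment at most $NV+\sqrt2\,\mu V$, which is $\{1+o(1)\}NV$ by (HE3). Next, $EZ^2/k_*\le NV/\max(k_*,m)=o(NV)$.

For the last term, let $\xi$ be the second largest of the $|e_i|$, and let $G_1$ index the $n-m$ smallest. Then $Q\le\|e_{G_1}\|^2\le n\xi^2$. Applying (6) on $G\cap G_1$ gives $|\widehat\beta_{\rm LTS}|^2\le4n\xi^2/\lambda$. Moreover $\xi^4\le\sum_{i<j}e_i^2e_j^2$, so $(E\xi^4)^{1/2}\le\sum\sigma_i^2\le nV$. Hence
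$$E|\widehat\beta_{\rm LTS}|^21_{\mathcal B}\le4n^2V\Pr(\mathcal B)^{1/2}/\lambda=o(V).$$

Thus $E|\widehat\beta|^2\le\{1+o(1)\}NV$ uniformly over (IND). Theorem 2 gives the matching upper bound on efficiency along subsequences with $m\to\infty$. Along subsequences with $m$ bounded, $k_*\to\infty$ and the upper bound one suffices. ●

### 8.6 Symmetric Errors: Proof of Theorem 5

Condition on the $|e_i|$, so that the data are determined by a uniform sign vector $s$. Put $\lambda=1-\kappa_{2m+g}$. For a unit vector $c$, let
$$\mathcal A_c=\{s:c^T\widehat\beta_{\rm LTS}>(Q/\lambda)^{1/2}\}.$$
The estimator $\widehat\beta_{\rm LTS}$ is odd in $s$ and $Q$ is even. So by (7), points of $\mathcal A_c$ and of $-\mathcal A_c$ differ in more than $g$ coordinates. The two sets have equal probability, and (8) gives $\Pr(\mathcal A_c)\le\exp\{-g^2/(2n)\}$.

Now let $c$ have independent coordinates $\pm k^{-1/2}$. For fixed $b\ne0$ we have $E(c^Tb)^2=|b|^2/k$ and $E(c^Tb)^4\le3|b|^4/k^2$. The Paley–Zygmund inequality and symmetry give
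$$\Pr\{c^Tb\ge|b|/(2\sqrt k)\}\ge3/32 .$$
Thus any $s$ with $|\widehat\beta_{\rm LTS}|>L\sqrt Q$ belongs to $\mathcal A_c$ for at least a fraction $3/32$ of the vectors $c$. Averaging over $c$ gives $\Pr(|\widehat\beta_{\rm LTS}|>L\sqrt Q)\le\alpha$.

Off this event the ball in (3) contains $\beta=0$, so projecting onto it cannot increase the error. On the event, (6) gives $|b_G|^2\le\|e\|^2/(1-\kappa_m)$ for every $G$, and hence
$$|\widehat\beta|^2\le|\widehat\beta_{\rm OLS}|^2+\|e\|^2/(1-\kappa_m).$$
The norm $\|e\|$ is fixed by the conditioning, and $E\|e\|^2\le V/h_{\min}$. The efficiency bound follows. ●

### 8.7 Normal Designs: Proof of Theorem 6

The design quantities depend only on the column space of $X$, so we take the $z_i$ standard normal. In this subsection we use the original parametrization. Because $k/n\to0$, the following standard facts hold in probability (see Vershynin, 2018).

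1. $X^TX/n-I\to0$ in operator norm.
2. The fraction of the $z_i$ in a slab differs from the probability of that slab by $o(1)$, uniformly over slabs. This is the Vapnik–Chervonenkis uniform law.
3. $n^{-1}\sum|x_i^Tb|-E|x_1^Tb|\to0$ uniformly over $\|b\|=1$, by symmetrization and contraction.

Facts 1 and 2 give (ID2) with $\omega=1/20$. They also keep $\kappa_{\rho n}$ away from one for each fixed $\rho<1$. To see this, choose $c_0>0$ with $\Pr(|x_1^Tb|\le c_0)\le(1-\rho)/4$ for all unit $b$. Any $(1-\rho)n$ rows then include at least $(1-\rho)n/2$ with $|x_i^Tb|>c_0$. A union bound on the largest singular values of the $m$-row submatrices gives $\kappa_m=O_p[\{k+m\log(n/m)\}/n]$, which was used after Theorem 6.

By Fact 1, uniformly in $i$ and $j$,
$$nH_{ij}=x_i^Tx_j+o_p(1)\|x_i\|\|x_j\|. \tag{15}$$

*(a)* From (15), $\nu=o_p(k)+O_p(\sqrt k)=o_p(k+m)$. Theorem 3 with $\delta\to0$ gives the lower bound. Theorem 2 gives the upper bound, with bounded $m$ handled as at the end of Section 8.5.

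*(b)* When $\log n=o(k)$, we have $\|x_i\|^2\sim k$ and $x_i^Tx_j=o_p(k)$, uniformly over $i\ne j$. So $h_i\sim k/n$ uniformly and $\mu\to0$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z$ be standard normal. For $t\ge0$, the derivative of $E|t+z|/(1+t^2)^{1/2}$ has the sign of $2\Phi(t)-1-2t\phi(t)$, which is nonnegative. Hence $\min_{\|b\|=1}E|x_1^Tb|=(2/\pi)^{1/2}$. Facts 1 and 3 now give $k_*\sim2k/\pi$, and Theorem 4 applies.

*(c)* By (15) and chi-squared tail bounds, there is a constant $C$ such that $h_{\min}$ and $h_{\max}$ are both of order $k/n$ when $k\ge C\log n$. Otherwise both lie between $1/n$ and $O_p(\log n/n)$. In either case both equal $(k/n)^{1+o_p(1)}$.

Below the threshold, take $g=n-k-2m$ in Theorem 5. Then $\alpha\le11(k/n)^{(1+\zeta)^2}$, so the efficiency tends to one.

Above the threshold, note that $t_n/\sqrt n\to\infty$ and $t_n/n\to0$. The moderate deviation estimate for the binomial distribution gives
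$$\Pr\{\mathrm{Bin}(n-k+1,1/2)\le m\}\ge(k/n)^{(1-\zeta)^2+o(1)},$$
so the bound in Theorem 2 tends to zero.

Theorems 3–5 place only lower bounds on $L$, so one choice serves for all three. ●

### 8.8 Robustness without Loss: Proof of Theorem 7

After $j$ replacements, $T^\circ$ lies in the closed convex hull of values taken by $R$ under $j+g$ replacements. Norms are convex and continuous, so (b) holds.

By the projection inequality, (a) follows once we show that $\beta\in K_g$ with probability at least $1-\alpha$. This event involves only $R$, so we may take $\beta=0$. Given the $|e_i|$, the estimator $R$ is an odd function $R(s)$ of a uniform sign vector.

We use the partition theorem of Yao and Yao (1985), in the form given by Lehec (2009). For any probability measure on $\mathbb R^k$ that vanishes on hyperplanes, there is a partition into $2^k$ convex regions of equal measure such that every hyperplane misses the interior of at least one region.

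Apply this to the law of $R(s)+\eta z$, with $z$ standard normal. Let $w_{\ell,\eta}(s)$ be the probability of region $\ell$ given $s$. Choose a sequence $\eta\to0$ along which these finitely many numbers converge, with limits $w_\ell(s)$. The set $\mathcal A_\ell=\{s:w_\ell(s)>0\}$ has probability at least $2^{-k}$.

Fix $c\ne0$. Along a subsequence, the same region $\ell$ lies on the same closed side of the hyperplane $\{v:c^Tv=0\}$. If $R(s)$ is strictly on the other side, then $w_\ell(s)=0$. Since $R$ is odd, $c^TR\le0$ holds throughout $\mathcal A_\ell$ or throughout $-\mathcal A_\ell$.

Suppose that $s$ is within $g$ sign changes of each of the $2^{k+1}$ sets $\pm\mathcal A_\ell$. Then for every $c$, the set $K_g$ contains a point $v$ with $c^Tv\le0$. By the separation theorem, $0\in K_g$.

By (8) and the choice of $g$, the vector $s$ is farther than $g$ from any one of these sets with probability at most $\alpha\exp(-k)/2$. Summing over the $2^{k+1}$ sets gives at most $\alpha$. ●
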